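# A Short Proof of the Error Bound for Voronoi Latent Admixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voronoi Latent Admixture (VLAD) algorithm of Yurochkin, Guha, Sun and Nguyen estimates the vertices of a simplex from noisy Dirichlet samples. We give a short proof of their main error bound by comparing the whitened data directly with the latent sample. The proof needs neither a tail condition nor a central limit theorem, and it improves the dependence on the noise variance from $\epsilon_0^{1/6}$ to $\epsilon_0^{1/4}$. Like the original, it relies on uniqueness of the optimal tessellation of the Dirichlet law. We state this premise explicitly and prove it for small concentration parameters, but not in general.

## 1 Introduction

Fitting an admixture model, such as Latent Dirichlet Allocation (Blei et al., 2003), amounts to locating the vertices of a simplex from noisy observations of its interior. Yurochkin et al. (2019) formalized this problem as the Dirichlet Simplex Nest. Their VLAD algorithm whitens the data, runs $K$-means, and moves the centroids outward by a known factor. Their main result (Theorem 2 there) bounds its error by

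$$O\Big(\sqrt{\epsilon_0^{1/3}/\lambda_0}\Big)+O_{\mathbb P}(n^{-1/2}),\tag{1}$$

where $\epsilon_0$ bounds the noise variance and $\lambda_0$ is the curvature of the $K$-means objective.

Our proof rests on one observation. After a rotation, the whitened data are asymptotically within $O(\sqrt{\epsilon_0})$ of the latent Dirichlet law in quadratic Wasserstein distance. The square root of the $K$-means objective is 1-Lipschitz for that distance. Noise, sampling error and the estimated metric are therefore all handled by one triangle inequality.

One premise is inherited. Yurochkin et al. take it as known that the noiseless $K$-means problem has a unique solution up to relabeling. We use the same statement, called (U) below, but none of their lemmas. We prove (U) only for small $\alpha$. For other $\alpha$, our proof of (1) is conditional on (U), as theirs is.

Section 2 fixes the model and discusses earlier work. Section 3 proves three lemmas, and Section 4 states the error bounds. Section 5 discusses (U). The whole proof of the main theorem consists of Section 3 and Appendix A.1. The remaining appendices are complements.

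## 2 Dirichlet Simplex Nest

Let $K\ge2$, and let $B$ have affinely independent columns $\beta_1,\dots,\beta_K\in\mathbb R^D$. The pairs $(\theta_i,x_i)$ are i.i.d., with $\theta_i\sim\mathrm{Dir}_K(\alpha)$ for a known scalar $\alpha>0$ and $\mathbb E[x_i\mid\theta_i]=B\theta_i$. Only the $x_i$ are observed. The covariance of $\theta$ is $S=s^2(I-\mathbf 1\mathbf 1^T/K)$, where $s^{-2}=K(K\alpha+1)$.

Put $d=K-1$ and identify $\mathbf 1^\perp\subset\mathbb R^K$ isometrically with $\mathbb R^d$. Define

$$z=\frac{\theta-\mathbf 1/K}{s},\qquad a_k=\frac{e_k-\mathbf 1/K}{s},\qquad A=sB|_{\mathbf 1^\perp},\qquad c_0=B\mathbf 1/K .$$

Then $z$ is bounded and centered, with covariance $I_d$. Writing $\xi=x-B\theta$ for the noise,

$$x=c_0+Az+\xi,\qquad \beta_k=c_0+Aa_k,\qquad AA^T=BSB^T.$$

Let $\rho$ be the law of $z$, and let $\ell$ and $L$ be the smallest and largest nonzero eigenvalues of $BSB^T$. We write $|\cdot|$ for the Euclidean norm of a vector or a tuple of vectors, and $\|\cdot\|$ for the operator norm. The Wasserstein distance $\mathcal W(\nu,\nu')$ is the infimum of $(\mathbb E|y-y'|^2)^{1/2}$ over couplings of $y\sim\nu$ and $y'\sim\nu'$.

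**Relation to the original proof.** Yurochkin et al. compare two population objectives defined by different metrics. They perturb a pseudo-inverse and split space along a ball. Outside the ball they use a tail condition. Inside it they use a Lipschitz extension and Kantorovich–Rubinstein duality. They then optimize the radius, which produces the exponent $1/3$, and treat sampling by the central limit theorem of Pollard (1982a). None of these steps is needed here. We keep their use of curvature to pass from objective values to centroids.

**Relation to quantization and perturbation theory.** The Wasserstein view of $K$-means goes back to Pollard (1982b); see also Graf and Luschgy (2000). The closest result to Lemma 2 is the convergence rate for optimal quantizers of Liu and Pagès (2020). Lemma 3 is a form of the perturbation bound of Wedin (1972). We prove both lemmas and claim no novelty for them. The quantile comparison in Lemma 1 is in the spirit of van Zwet (1979). Appendices A.2 and B use margin arguments like those of Levrard (2013).

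## 3 Inference of the Dirichlet Simplex Nest

### 3.1 Simplicial Geometry

**Definition 1.** For a law $\nu$ on $\mathbb R^d$ and $v=(v_1,\dots,v_K)\in(\mathbb R^d)^K$, let

$$R_\nu(v)=\int\min_k|y-v_k|^2\,d\nu(y).$$

Write $R=R_\rho$ and $R^*=\inf R$, and let $\mathcal M$ be the set of minimizers of $R$.

Every minimizing sequence for $R$ has a subsequence converging to a minimizer with $K$ distinct points. To see this, pass to a subsequence along which each $v_k$ converges or escapes to infinity. Since $z$ is bounded, the finite limits form a nonempty set of cost $R^*$. If this set had fewer than $K$ points, adding a point of the support of $\rho$ would bring the cost below $R^*$. In particular, $\mathcal M$ is nonempty and compact.

The premise taken from Section 3.1 of Yurochkin et al. (2019) is:

**(U)** The minimizer of $R$ is unique up to relabeling.

The *extension parameter* is $\gamma=\sum_k|a_k|\big/\sum_k|v_k|$ for a fixed $v\in\mathcal M$. This is the number that their Algorithm 2 computes by simulation. As in their theorems, simulation error is neglected.

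**Lemma 1.** Under (U), $\mathcal M$ consists of the relabelings of $a/\gamma$, where $a=(a_1,\dots,a_K)$.

*Proof.* By (U), the optimal $K$-point set is invariant under permutations of the coordinates of $\mathbb R^K$. It contains a nonzero vector of $\mathbf 1^\perp$. The orbit of such a vector has exactly $K$ elements if $K-1$ of its coordinates agree, and more otherwise. So $ta$ or $-ta$ is optimal for some $t>0$. Expanding the squares gives

$$R(-ta)-R(ta)=2ts^{-2}\,\mathbb E\big[\max_k\theta_k+\min_k\theta_k-2/K\big].$$

It suffices to show that this is nonnegative, for then $ta$ is optimal and $\gamma=1/t$.

Write $\theta=G/\sum_kG_k$, where the $G_k$ are i.i.d. Gamma$(\alpha)$ with density $f$ and quantile function $q$. The sum is independent of $\theta$. The function $J=q\,f(q)$ is positive on $(0,1)$, vanishes at both ends, and satisfies $J'=\alpha-q$ and $J''=-q/J$. Put $\psi(u)=J(u)-J(1-u)$. Integrating by parts, $K\alpha$ times the expectation above equals

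$$K\int_0^1(q(u)-\alpha)\big(u^{K-1}+(1-u)^{K-1}\big)du=K(K-1)\int_{1/2}^1\psi(u)\big(u^{K-2}-(1-u)^{K-2}\big)du.$$

Now $\psi(1/2)=\psi(1)=0$. At a negative minimum $u\in(1/2,1)$ we would have $J(u)<J(1-u)$ and $q(u)>q(1-u)$, so

$$\psi''(u)=\frac{q(1-u)}{J(1-u)}-\frac{q(u)}{J(u)}<0.$$

This is impossible at a minimum. Hence $\psi\ge0$ on $[1/2,1]$. ∎

The distance to a finite set is a 1-Lipschitz function. Minkowski's inequality therefore gives $|\sqrt{R_\nu(v)}-\sqrt{R_{\nu'}(v)}|\le\mathcal W(\nu,\nu')$ for all $v$. Thus, if $\hat v$ minimizes $R_\nu$, then

$$\sqrt{R_{\nu'}(\hat v)}\le\sqrt{R_{\nu'}(v)}+2\mathcal W(\nu,\nu')\qquad\text{for all }v.\tag{2}$$

**Lemma 2.** Suppose that the Hessian of $R$ is at least $\kappa I$ at each point of $\mathcal M$, with $\kappa>0$. There is $w_0>0$ such that, whenever $w=\mathcal W(\nu,\rho)\le w_0$, every minimizer $\hat v$ of $R_\nu$ satisfies

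$$\frac\kappa4\operatorname{dist}(\hat v,\mathcal M)^2\le R(\hat v)-R^*\le8\sqrt d\,w.$$

*Proof.* For $w\le1$, the second inequality follows by squaring (2) and using $R^*\le R(0)=d$.

The first inequality holds for every $v$ with $R(v)-R^*$ small enough. Otherwise some minimizing sequence would violate it. A subsequence would converge to some $v^*\in\mathcal M$, where Taylor's formula gives $R(v)-R^*\ge(\kappa/2-o(1))|v-v^*|^2$, a contradiction. ∎

### 3.2 The VLAD Algorithm

We recall the algorithm, with a rescaling by $\sqrt n$ that does not affect its output.

> **Algorithm 1 (VLAD).**
> 1. Let $X$ be the matrix with rows $(x_i-\bar x)^T/\sqrt n$, where $\bar x$ is the sample mean.
> 2. Compute its rank-$d$ truncated singular value decomposition $U\Lambda W^T$.
> 3. Let $\hat v$ minimize the $K$-means objective of the rows of $\sqrt n\,U$.
> 4. Return $\hat\beta_k=\bar x+\gamma W\Lambda\hat v_k$ for $k=1,\dots,K$.

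The next lemma is deterministic. It says that the second step recovers the latent coordinates up to an orthogonal map.

**Lemma 3.** Suppose $X=ZM^T+N$, where $Z^TZ=I_d$ and $M\in\mathbb R^{D\times d}$ has smallest singular value $\sigma>0$. Then some orthogonal matrix $O$ satisfies

$$\|UO-Z\|\le3\|N\|/\sigma,\qquad\|W\Lambda O-M\|\le4\|M\|\,\|N\|/\sigma.$$

*Proof.* Let $\Pi=I-UU^T$. The truncated decomposition is a best rank-$d$ approximation of $X$, so $\|\Pi X\|\le\|N\|$. Hence $\|\Pi ZM^T\|\le2\|N\|$ and $\|\Pi Z\|\le2\|N\|/\sigma$.

Take a polar decomposition $U^TZ=OT$, so that $0\preceq T\preceq I$. The first bound follows from

$$(UO-Z)^T(UO-Z)=2(I-T)\preceq2(I-T^2)=2Z^T\Pi Z.$$

Since $W\Lambda=X^TU$, we have $W\Lambda O-M=MZ^T(UO-Z)+N^TUO$. This gives the second bound. ∎

## 4 Consistency and Estimation Error Bounds

We keep the labels of Yurochkin et al. (2019) for the two conditions that we use.

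**(a.1)** For centers $c_1,\dots,c_K$ in the affine hull of the simplex, the function $c\mapsto\mathbb E\min_k\|B\theta-c_k\|^2_{(BSB^T)^\dagger}$ has Hessian at least $\lambda_0I$ at each minimizer, with $\lambda_0>0$.

**(b)** $\operatorname{Cov}(x\mid\theta)\preceq\epsilon_0I_D$ for all $\theta$.

Their Theorem 2 assumes (b), a tail condition (c), and a strengthening (a.2) of (a.1) that imposes the Hessian bound at all small noise levels. We do not need (c), and of (a.2) we need only the zero-noise case (a.1).

The substitution $c_k=c_0+Av_k$ turns the function in (a.1) into $R(v)$. So Lemma 2 applies with $\kappa=\lambda_0\ell$.

The first result covers noise that vanishes as the sample grows. Taking $\epsilon_0=0$ recovers their noiseless Theorem 1.

**Theorem 1.** Assume (U) and (a.1). Let the noise law vary with $n$ and satisfy (b) with $\epsilon_0=\epsilon_0(n)\to0$. Then, with $\pi$ ranging over relabelings,

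$$\min_\pi|\hat\beta_\pi-\beta|=O_{\mathbb P}\big(\epsilon_0^{1/4}+n^{-1/2}\big).$$

The proof is in Appendix A.2. The main theorem concerns a fixed noise law. Let

$$\mathcal T=\{(c_0+\gamma Av_k)_{k\le K}:v\in\mathcal M\}$$

be the set of outputs of VLAD on the noiseless population.

**Theorem 2.** Assume (a.1). There is $\epsilon_*\in(0,1]$, depending only on $K,\alpha,B,\lambda_0$, such that for every noise law satisfying (b) with $0<\epsilon_0\le\epsilon_*$, almost surely

$$\limsup_{n\to\infty}\operatorname{dist}(\hat\beta,\mathcal T)\le C_0\sqrt{\epsilon_0^{1/2}/\lambda_0},\qquad C_0=21\gamma\sqrt{KL}\,\ell^{-3/4}.\tag{3}$$

Under (U), it follows that

$$\min_\pi|\hat\beta_\pi-\beta|\le2C_0\sqrt{\epsilon_0^{1/2}/\lambda_0}+O_{\mathbb P}(n^{-1/2}).\tag{4}$$

Since $\epsilon_0^{1/2}\le\epsilon_0^{1/3}$, the bound (4) implies (1). As in the original, $\epsilon_0$ is taken sufficiently small and the $O_{\mathbb P}$ term may depend on the data distribution. The proof is in Appendix A.1.

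## 5 Summary and Discussion

The error bound for VLAD follows from a matrix perturbation inequality, the triangle inequality and the law of large numbers. Only second moments of the noise are used.

The bound (3) does not use (U), which serves only to identify $\mathcal T$ with the true vertices. Uniqueness is stated for general convex polytopes in Lemma 1 of Yurochkin and Nguyen (2016), and again by Yurochkin et al. (2019), both times with reference to Du et al. (1999). We list it as a premise because it fails in that generality. For the uniform law on a square, no two-point set is invariant under a quarter turn, so the optimal pair is not unique. For the symmetric Dirichlet law we know of no counterexample, and Appendix B proves (U) for small $\alpha$.

Any proof of (1) needs geometric input of this kind. By (3), the bound (1) can hold as $\epsilon_0\to0$ only if $a/\gamma\in\mathcal M$. As $\alpha\to\infty$, the law $\rho$ tends to $N(0,I_d)$ in $\mathcal W$. By (2), optimality of $a/\gamma$ for arbitrarily large $\alpha$ would then make a regular simplex an optimal $K$-point quantizer of $N(0,I_{K-1})$. That is a conjecture of Tarpey (1998). Gou and Long (2026) recently proved it for $K=3$, and to our knowledge it is open for $K\ge4$.

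## A Proofs of Theorems

**Notation.** Let $\bar z$, $\Gamma_n$ and $\rho_n$ be the empirical mean, covariance and law of $z_1,\dots,z_n$. For $n\ge K$, the matrix $\Gamma_n$ is almost surely invertible. Put

$$\tilde z_i=\Gamma_n^{-1/2}(z_i-\bar z),\qquad r_n=\max_{i\le n}|\tilde z_i-z_i|,\qquad M=A\Gamma_n^{1/2}.$$

Let $Z$ and $N$ have rows $\tilde z_i^T/\sqrt n$ and $(\xi_i-\bar\xi)^T/\sqrt n$. Then $Z^TZ=I_d$ and $X=ZM^T+N$.

Take $O$ from Lemma 3, put $\hat A=W\Lambda O$, and let $\nu_n$ be the empirical law of the rows of $\sqrt n\,UO$. Replace each $\hat v_k$ by $O^T\hat v_k$. Then $\hat v$ minimizes $R_{\nu_n}$, and $\hat\beta_k=\bar x+\gamma\hat A\hat v_k$.

### A.1 Proof of Theorem 2

All limits in this proof are almost sure.

**Step 1: whitening.** By the law of large numbers, $\bar x\to c_0$, $M\to A$ and $N^TN\to\operatorname{Cov}(\xi)\preceq\epsilon_0I$. Since $z$ is bounded, also $r_n\to0$. The laws $\rho_n$ converge weakly to $\rho$ on a compact set, so $\mathcal W(\rho_n,\rho)\to0$. Matching points with the same index gives

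$$\mathcal W(\nu_n,\rho)\le\sqrt d\,\|UO-Z\|+r_n+\mathcal W(\rho_n,\rho).\tag{5}$$

Lemma 3 now yields

$$\limsup\mathcal W(\nu_n,\rho)\le3\sqrt{d\epsilon_0/\ell},\qquad\limsup\|\hat A-A\|\le4\sqrt{L\epsilon_0/\ell}.$$

**Step 2: centroids.** Take $\epsilon_*\le\ell/16$ so small that $3\sqrt{d\epsilon_*/\ell}<w_0$. Let $v$ be a point of $\mathcal M$ nearest to $\hat v$. Lemma 2 with $\kappa=\lambda_0\ell$ gives

$$\limsup|\hat v-v|^2\le96\,d\,\ell^{-3/2}\,\epsilon_0^{1/2}/\lambda_0.$$

**Step 3: vertices.** We have

$$\hat\beta_k-(c_0+\gamma Av_k)=(\bar x-c_0)+\gamma\hat A(\hat v_k-v_k)+\gamma(\hat A-A)v_k.\tag{6}$$

Since $\limsup\|\hat A\|\le2\sqrt L$,

$$\limsup\operatorname{dist}(\hat\beta,\mathcal T)\le20\gamma\sqrt{KL}\,\ell^{-3/4}\sqrt{\epsilon_0^{1/2}/\lambda_0}+4\gamma\sqrt{L\epsilon_0/\ell}\,\max_{v\in\mathcal M}|v|.$$

For $\epsilon_*$ small enough, the second term is at most one twentieth of the first. This proves (3).

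Under (U), Lemma 1 shows that $\mathcal T$ is the set of relabelings of $\beta$. As $\epsilon_0>0$, (3) shows that the positive part of

$$\min_\pi|\hat\beta_\pi-\beta|-2C_0\sqrt{\epsilon_0^{1/2}/\lambda_0}$$

is almost surely zero for all large $n$. In particular it is $O_{\mathbb P}(n^{-1/2})$, which proves (4). ∎

### A.2 Proof of Theorem 1

Here $C$ denotes constants that depend only on $K$ and $\alpha$. Let $\operatorname{gap}(\theta)$ be the difference between the two largest coordinates of $\theta$.

We use one standard result: over a suitably measurable Vapnik–Chervonenkis class of sets, $\sup_V|\rho_n(V)-\rho(V)|=O_{\mathbb P}(n^{-1/2})$ (Dudley, 1978). It applies to the class consisting of all intersections of at most $K$ half-spaces and the nested sets $\{\operatorname{gap}\le t\}$. Let $\Delta_n$ be the supremum over this class.

**Step 1: removing the noise.** We have $\mathbb E\|N\|^2\le D\epsilon_0$. The quantities $r_n$, $\|M-A\|$ and $|\bar x-c_0|$ are $O_{\mathbb P}(n^{-1/2})$. Put $v^*=a/\gamma$. By (5) and Lemmas 1–3, after relabeling, $h=|\hat v-v^*|\to0$ in probability. We may therefore work on the event that $h$ and $r_n$ are small. Let

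$$g(y)=\min_k|y-\hat v_k|^2-\min_k|y-v_k^*|^2.$$

Apply (2) with $\nu'$ the empirical law of the $\tilde z_i$. With Lemma 3, this gives $\frac1n\sum_ig(\tilde z_i)\le O_{\mathbb P}(\sqrt{\epsilon_0})$.

**Step 2: removing the standardization.** The function $g$ is $C$-Lipschitz, because the terms $|y|^2$ cancel. Also

$$|z-v_j^*|^2-|z-v_k^*|^2=2(\theta_k-\theta_j)/(\gamma s^2).$$

So if $\operatorname{gap}(\theta_i)>C(h+r_n)$, a single index attains all four minima in $g(z_i)$ and $g(\tilde z_i)$. In that case $|g(z_i)-g(\tilde z_i)|\le2hr_n$.

If $\operatorname{gap}(\theta)\le t$, then some ratio $\theta_k/(\theta_k+\theta_j)$ with $j\ne k$ lies within $Kt/2$ of $1/2$. Each such ratio has the Beta$(\alpha,\alpha)$ law, whose density is bounded near $1/2$. Hence $\mathbb P(\operatorname{gap}\le t)\le Ct$. The remaining indices $i$ thus form a fraction at most $C(h+r_n)+\Delta_n$, and

$$\frac1n\sum_i|g(z_i)-g(\tilde z_i)|\le Cr_n(h+r_n+\Delta_n).$$

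**Step 3: passing to the population.** Let $v(t)=v^*+t(\hat v-v^*)$. Let $V_k(t)$ be its Voronoi cells, with ties given to the least index. Differentiating along this segment,

$$\int g\,d(\rho-\rho_n)=2\sum_k\int_0^1\!\int_{V_k(t)}\langle\hat v_k-v_k^*,\,v_k(t)-y\rangle\,d(\rho-\rho_n)(y)\,dt.$$

Each cell is an intersection of $K-1$ half-spaces. Each integrand is affine in $y$ and bounded by $Ch$ on the support of $\rho$. Integrating over its level sets bounds the right side by $Ch\Delta_n$.

Since $\int g\,d\rho=R(\hat v)-R^*$, Lemma 2 and the three steps give

$$\kappa h^2/4\le O_{\mathbb P}(\sqrt{\epsilon_0}+n^{-1})+h\,O_{\mathbb P}(n^{-1/2}).$$

Therefore $h=O_{\mathbb P}(\epsilon_0^{1/4}+n^{-1/2})$. Lemma 3 gives $\|\hat A-A\|=O_{\mathbb P}(\sqrt{\epsilon_0}+n^{-1/2})$, and (6) completes the proof. ∎

## B On Uniqueness of the Optimal Tessellation

**Proposition 1.** For each $K$ there is $\alpha_K>0$ such that (U) holds for all $\alpha\le\alpha_K$.

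*Proof.* We work with $\theta$ in place of $z$, since they differ by a similarity. Constants $C$ now depend only on $K$.

As $\alpha\to0$, we have $\mathbb E|\theta|^2=(\alpha+1)/(K\alpha+1)\to1$. So the law of $\theta$ tends in $\mathcal W$ to the uniform law on $e_1,\dots,e_K$. By (2), for small $\alpha$ all minimizers lie, after relabeling, in any prescribed neighborhood of $(e_1,\dots,e_K)$.

Let $v$ and $w$ be two minimizers so labeled, and put $h=|v-w|$. For small $\alpha$, each Voronoi cell of $v$ has mass at least $1/(2K)$. By optimality, its mean is $v_k$. Using the centers $w$ with the cells of $v$ therefore costs at least $h^2/(2K)$ more than the optimum. We bound what is saved by then reassigning points to their nearest center in $w$.

Suppose that $v$ assigns $\theta$ to $k$ and $w$ assigns it to $j\ne k$. Then the saving at $\theta$ is at most $Ch$, and

$$0\le|\theta-v_j|^2-|\theta-v_k|^2\le Ch.\tag{7}$$

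Both $\theta_j$ and $\theta_k$ are close to the largest coordinate of $\theta$, so both are at least $1/(2K)$.

Condition on the coordinates other than $j$ and $k$. The ratio $b=\theta_k/(\theta_j+\theta_k)$ still has the Beta$(\alpha,\alpha)$ law. The middle expression in (7) is affine in $b$, with slope

$$2(\theta_j+\theta_k)\langle e_k-e_j,\,v_k-v_j\rangle\ge2/K.$$

So reassignment confines $b$ to a subinterval of $[\frac1{2K},1-\frac1{2K}]$ of length at most $Ch$. For $\alpha\le1$, the Beta density there is at most $C\alpha$.

Summing over $j$ and $k$, the total saving is at most $C\alpha h^2$. Since $w$ is optimal, $h^2/(2K)\le C\alpha h^2$. For small $\alpha$ this forces $h=0$. ∎
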